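# Weak Limit Sets of Entropic Bregman Projection Methods for Variational Inequalities in ℓ², with an Application to Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bregman–Popov method is often run with an entropy, although its convergence theory in Hilbert spaces needs a kernel that is differentiable up to the boundary. We show that this gap cannot be closed. We consider monotone Lipschitz variational inequalities on boxes in $\ell^2$ with a unique, finitely supported solution. The kernel is $\sum_i\phi(x_i)$, where $\phi$ is locally strongly convex and $|\phi'(s)|=O(s^{-\kappa})$ near zero for some $\kappa<1$. If $\phi'$ is bounded on the box, the method converges weakly for the usual stepsizes. If $\phi'(0+)=-\infty$, as for the Shannon entropy, we determine the possible weak limit sets supported on finitely many interior coordinates. They are exactly the compact connected sets whose convex hull contains the solution. Each is realized, on a large enough box, by an affine operator with skew-symmetric trace-class linear part and a starting point constructed together with it. The realization also holds for a self-adaptive stepsize and for the extragradient and proximal point methods. As an application, for every stepsize there is a zero-sum game with countably many actions and a finitely supported equilibrium in which optimistic multiplicative weights, from a suitable fully mixed start, keeps its duality gap above a positive constant forever.

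**Keywords:** Bregman distance; Popov method; Shannon entropy; variational inequalities; weak convergence; multiplicative weights

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The Variational Inequality Problem (VIP) asks for

$$z\in C\quad\text{with}\quad\langle Az,x-z\rangle\ge0\quad\forall x\in C.\tag{1}$$

For monotone Lipschitz operators, the extragradient method of Korpelevich [1] solves (1) with two projections and two values of $A$ per step. Censor et al. [2] replaced one projection by a projection onto a half-space, Popov [3] saved one value of $A$, and Malitsky and Semenov [4] combined both savings. Bregman versions were given by Nomirovskii et al. [5] and Gibali [6]. For pseudomonotone operators, Jolaoso, Aphane and Khan [7] studied the scheme

$$\begin{aligned}a_{n+1}&=\Pi_{T_n}\big(\nabla f^*(\nabla f(a_n)-\lambda Ab_n)\big),\\ b_{n+1}&=\Pi_C\big(\nabla f^*(\nabla f(a_{n+1})-\lambda Ab_n)\big),\end{aligned}\tag{2}$$

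with a fixed or self-adaptive stepsize. Here $\Pi$ is the Bregman projection and $T_n=\{x:\langle\nabla f(a_n)-\lambda Ab_{n-1}-\nabla f(b_n),x-b_n\rangle\le0\}$.

The weak convergence theorems of [7] are stated in Hilbert spaces for a uniformly Fréchet differentiable $f$. The experiments there also use entropies, with a solution on the boundary, where $\nabla f$ blows up. It is therefore natural to ask whether weak convergence survives in infinite dimensions when $f$ is the Shannon entropy.

The finite-dimensional evidence is favorable. On a product of simplices, the entropic Popov method is optimistic multiplicative weights update (OMWU). It converges in matrix games with a unique equilibrium [8,9], and Orabona [10] recently proved that, with a small stepsize, it converges for every smooth convex–concave problem on two finite simplices. In Hilbert spaces, the interior proximal theory of Burachik and Iusem [11] requires paramonotonicity, which excludes bilinear games, and a feasible set with interior points.

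The closest negative results are of a different kind. Cai et al. [12] showed that OMWU can be arbitrarily slow over a family of $2\times2$ games, although it converges in each of them. Chen et al. [13] showed that Bregman iterates can stay near spurious stationary points for any finite time. Bolte and Pauwels [14] obtained nonconvergent mirror descent with a specially built kernel.

We answer the question negatively and describe the extent of the failure. For the class of separable kernels in Definition 2, we prove the following.

- For steep kernels, which include the Shannon entropy, any compact connected set in finitely many interior coordinates is a weak limit set, provided its convex hull contains the solution (Theorem 2). These conditions are also necessary (Theorem 1). Thus the iterates can circle a unique, strictly complementary solution forever.
- Steepness is exactly what destroys weak convergence on boxes in $\ell^2$ for monotone Lipschitz problems with a unique, finitely supported solution (Corollary 1).
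- Orabona's theorem fails for bilinear games with countably many actions. Even the best iterate of OMWU can fail to approach equilibrium (Theorem 4).

In these examples the operator and the starting point are constructed together.

The construction passes a bounded amount of mass along a chain of fresh coordinates, like a solitary wave in the Volterra lattice [15]. Each coordinate, while it carries the mass, moves the first $d$ coordinates a little. The used coordinates detect that the iterate is not a solution, but they are too close to zero to react. This delay is the effect behind [12,13]. We make it permanent by letting the first $d$ coordinates average to the solution, and we choose all couplings at once by a fixed-point argument.

Section 2 collects definitions and auxiliary results. Section 3 contains the main theorems, Section 4 gives examples and the application to games, and Section 5 concludes.

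## 2. Preliminaries

From now on $H=\ell^2$. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^d$. Scalar functions act on vectors coordinatewise.

**Definition 1.** An operator $A:C\to H$ is *monotone* if $\langle Ax-Ax',x-x'\rangle\ge0$ for all $x,x'\in C$. It is *$L$-Lipschitz* if $\|Ax-Ax'\|\le L\|x-x'\|$ for all $x,x'\in C$.

**Definition 2.** Let $J=[0,\infty)$ or $J=[0,1]$, with interior $J^\circ$. A *kernel* is a continuous function $\phi:J\to\mathbb R$ with $\phi(0)=0$ such that:

- (K1) $\phi$ is continuously differentiable on $J^\circ$, strongly convex on each compact subinterval of $J$, and $\phi'(s)\to+\infty$ as $s\to\sup J$;
- (K2) $|\phi'(s)|=O(s^{-1/r})$ as $s\to0$, for some $r>1$.

The kernel is *steep* if $\phi'(0+)=-\infty$. Otherwise we put $\phi'(0)=\phi'(0+)$.

The Bregman distance of $f(x)=\sum_i\phi(x_i)$ is

$$\Delta_f(x,a)=\sum_i\Delta_\phi(x_i,a_i)\in[0,\infty],\qquad\Delta_\phi(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t).$$

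It is defined whenever every $\phi'(a_i)$ is finite. By $\nabla f(a)$ we mean the sequence $\phi'(a)$.

**Example 1.** The following are steep kernels:

(i) the Shannon entropy $s\log s$ on $[0,\infty)$;

(ii) the Fermi–Dirac entropy $s\log s+(1-s)\log(1-s)$ on $[0,1]$;

(iii) $s^2-s^\kappa$ on $[0,\infty)$ for $0<\kappa<1$, and $-\sqrt{s(1-s)}$ on $[0,1]$.

The kernel $s^2/2$ is not steep. The Burg entropy is infinite at zero and is not covered.

For $0<R\in J$, let

$$C_R=\{x\in\ell^2:0\le x_i\le R\text{ for all }i\},$$

and let $\sigma$ be the modulus of strong convexity of $\phi$ on $[0,R]$. For $g\in\ell^2$ and $a\in C_R$ with every $\phi'(a_i)$ finite, the Bregman projection step $a^+=P(a,g)$ onto $C_R$ is

$$a_i^+=\operatorname*{argmin}_{0\le s\le R}\{g_is+\Delta_\phi(s,a_i)\}.$$

Each $\phi'(a_i^+)$ is finite and $|a_i^+-a_i|\le|g_i|/\sigma$, so $a^+\in C_R$. The optimality condition and the three-point identity, summed over the coordinates, give

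$$\Delta_f(x,a^+)+\Delta_f(a^+,a)\le\Delta_f(x,a)+\langle g,x-a^+\rangle\qquad\forall x\in C_R.\tag{3}$$

**Lemma 1.** *Let $\phi$ be steep. Put $\psi=(\phi')^{-1}:\mathbb R\to J^\circ$ and $\Phi(\theta)=\int_{-\infty}^\theta\psi$. For each $\Theta\in\mathbb R$, the function $\psi$ is Lipschitz on $(-\infty,\Theta]$, and there is $M$ such that*

$$\psi(\Theta-s)\le M(1+s)^{-r},\qquad\Phi(\Theta-s)\le M(1+s)^{1-r}\qquad(s\ge0).$$

*Moreover, $\Phi$ is an increasing bijection onto $(0,\infty)$, and $\Delta_\phi(s,\psi(\theta))=\phi(s)-s\theta+\Phi(\theta)$.*

**Proof.** The Lipschitz property follows from (K1) and the decay from (K2). The functions $\Phi(\theta)$ and $\phi^*(\theta)=\theta\psi(\theta)-\phi(\psi(\theta))$ both have derivative $\psi$ and vanish at $-\infty$. Hence they coincide, which gives the formula. Since $\psi$ is positive and increasing, $\Phi$ increases to $\infty$. ∎

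We use three classical facts.

**Lemma 2.** *(i) (Minty; see [16].) If $A$ is continuous and $z\in C$ satisfies $\langle Ax,z-x\rangle\le0$ for all $x\in C$, then $z$ solves (1).*

*(ii) [17] In a compact metric space, a sequence whose consecutive distances tend to zero has a connected set of cluster points.*

*(iii) (Tychonoff [18].) A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

The next lemma supplies the route that the iterates will follow.

**Lemma 3.** *Let $\phi$ be steep, let $\Omega\subset(J^\circ)^d$ be compact and connected, and let $\bar y\in\operatorname{conv}\Omega$. There is a bounded sequence $(\gamma_j)_{j\ge1}$ in $\mathbb R^d$ such that:*

*(a) $|\gamma_{j+1}-\gamma_j|=O(j^{-1/4})$;*

*(b) $\big|\sum_{i\le j}(\psi(\gamma_i)-\bar y)\big|=O(j^{7/8})$;*

*(c) the set of cluster points of $(\psi(\gamma_j))$ is $\Omega$;*

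*(d) $\sum_j|\langle h,\gamma_{j+1}-\gamma_j\rangle|=\infty$ for every $h\in\mathbb R^d\setminus\{0\}$.*

**Proof.** Let $\Gamma=\phi'(\Omega)$, and write $\bar y=\sum_l\rho_l\psi(g_l)$ as a finite convex combination with $g_l\in\Gamma$.

For each $m\ge1$, the open $1/m$-neighborhood of $\Gamma$ is connected. It therefore contains a closed polygonal path $\mathcal P_m$, based at $g_1$, through the following marked points: all the $g_l$, a finite $1/m$-net of $\Gamma$, and the points $g_1+e_i/(2m)$, $1\le i\le d$. Let $\ell_m$ be its length plus the number of marked points. Choose $m(k)\to\infty$ so slowly that $m(k)\le k$ and $\ell_{m(k)}\le\ell_1k^{1/4}$.

We list the $\gamma_j$ in rounds. Round $k$ follows $\mathcal P_{m(k)}$ in $O(k^{3/4})$ steps of length at most $k^{-1/2}$ and stops at every marked point. At $g_l$ it repeats that point $\lfloor\rho_lk\rfloor$ more times.

The round has $k+O(k^{3/4})$ terms, so its indices satisfy $j\asymp k^2$. This gives (a). The sum of $\psi(\gamma_j)-\bar y$ over the round is $O(k^{3/4})$, and partial sums within it are $O(k)$. This gives (b). The choice of the paths gives (c). Finally, round $k$ contributes at least $\max_i|h_i|/(2k)$ to the series in (d). ∎

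## 3. Main Results

**Assumption 1.**

- (A1) $\phi$ is a kernel and $C=C_R$ with $0<R\in J$.
- (A2) $A:C\to\ell^2$ is monotone and $L$-Lipschitz.
- (A3) Problem (1) has exactly one solution $z$, and $z$ is finitely supported.
- (A4) $a_0,b_0\in C$, every $\phi'(a_{0,i})$ is finite, $\Delta_f(0,a_0)<\infty$, and the stepsize $\lambda>0$ satisfies $\lambda L<(\sqrt2-1)\sigma$.

By (A4), $\Delta_f(x,a_0)<\infty$ for every finitely supported $x\in C$. For the Shannon entropy, $\Delta_f(0,a_0)=\|a_0\|_1$.

### 3.1. The Method with Fixed Stepsize

**Algorithm 1.** Given $a_0,b_0$, compute for $n\ge0$

$$a_{n+1}=P(a_n,\lambda Ab_n),\qquad b_{n+1}=P(a_{n+1},\lambda Ab_n).$$

**Remark 1.** If all coordinates of all iterates lie in $(0,R)$, no projection is active and the algorithm reads

$$\nabla f(a_{n+1})=\nabla f(a_n)-\lambda Ab_n,\qquad\nabla f(b_{n+1})=\nabla f(a_{n+1})-\lambda Ab_n.\tag{4}$$

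Then $T_n=H$, so the half-space scheme (2) produces the same iterates. This will be the case in Theorem 2.

The next inequality is a form of [7] (Lemma 4). The averaging argument after it is standard; see [19].

**Lemma 4.** *Under Assumption 1, let $x\in C$ be finitely supported and put $V_n(x)=\Delta_f(x,a_n)+\frac{\lambda L}2\|a_n-b_{n-1}\|^2$. For $n\ge1$, $V_n(x)$ is finite and*

$$V_{n+1}(x)+\epsilon\big(\|a_{n+1}-b_n\|^2+\|b_n-a_n\|^2\big)+\lambda\langle Ax,b_n-x\rangle\le V_n(x),\tag{5}$$

*where $\epsilon=(\sigma-(1+\sqrt2)\lambda L)/2>0$.*

**Proof.** Finiteness follows from (3) by induction. Apply (3) to the step defining $a_{n+1}$ with the point $x$, and to the step defining $b_n$ with the point $a_{n+1}$. Adding gives

$$\begin{aligned}&\Delta_f(x,a_{n+1})+\Delta_f(a_{n+1},b_n)+\Delta_f(b_n,a_n)+\lambda\langle Ab_n,b_n-x\rangle\\&\qquad\le\Delta_f(x,a_n)+\lambda\langle Ab_n-Ab_{n-1},b_n-a_{n+1}\rangle.\end{aligned}$$

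By the triangle and Young inequalities, the last term is at most

$$\tfrac{\lambda L}2\big((1+\sqrt2)\|b_n-a_n\|^2+\|a_n-b_{n-1}\|^2+\sqrt2\,\|a_{n+1}-b_n\|^2\big).$$

Strong convexity and monotonicity now give (5). ∎

**Theorem 1.** *Under Assumption 1, the sequences $(a_n)$ and $(b_n)$ of Algorithm 1 are bounded and have the same set $\mathcal W$ of weak cluster points. Moreover:*

*(i) $\mathcal W$ is compact and connected in the weak topology, and $z\in\overline{\operatorname{conv}}\,\mathcal W$;*

*(ii) if $\phi'$ is bounded on $(0,R)$, then $\mathcal W=\{z\}$.*

**Proof.** Take $x=z$ in (5). Then $V_n(z)$ converges, the sequences are bounded, and $\|a_{n+1}-b_n\|+\|b_n-a_n\|\to0$. Closed balls of $\ell^2$ are weakly compact and metrizable, so $\mathcal W$ is compact, and it is connected by Lemma 2(ii).

Let $\bar b_n=\frac1n\sum_{m=1}^nb_m$. Summing (5) gives $\langle Ax,\bar b_n-x\rangle\le V_1(x)/(\lambda n)$. Finitely supported points are dense in $C$, so $\bar b_n\rightharpoonup z$ by Lemma 2(i) and (A3). For each $h\in\ell^2$ it follows that

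$$\langle h,z\rangle\le\limsup_n\langle h,b_n\rangle=\max_{x\in\mathcal W}\langle h,x\rangle.$$

This proves (i).

In case (ii), $\phi'$ is uniformly continuous on $[0,R]$. The difference $V_n(x)-V_n(z)$ is a constant minus the finite sum $\sum_i\phi'(a_{n,i})(x_i-z_i)$. Hence $V_n(x)-V_{n+1}(x)\to0$, and (5) gives $\limsup_n\langle Ax,b_n-x\rangle\le0$. As above, every weak cluster point equals $z$. ∎

### 3.2. Prescribing the Weak Limit Set

We now prove the converse of Theorem 1(i) for steep kernels.

**Theorem 2.** *Let $\phi$ be a steep kernel, let $\Omega\subset(J^\circ)^d$ be compact and connected, and let $\bar y\in\operatorname{conv}\Omega$. Put $z=(\bar y,0,0,\dots)$. There is $R_0\in J^\circ$ with the following property. For all $\lambda,\eta>0$ there are an operator*

$$Ax=\lambda^{-1}\big(K(x-z)+c\big)$$

*and a starting point $a_0=b_0$ with $\Delta_f(0,a_0)<\infty$ such that, on every $C_R$ with $R_0\le R\in J$:*

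*(i) $K$ is skew-symmetric, $\sum_{i,l}|K_{il}|+\|c\|_1\le\eta$, and $c$ is zero in the first $d$ coordinates and positive in all others;*

*(ii) $z$ is the only solution of (1);*

*(iii) all coordinates of the iterates of Algorithm 1 lie in $(0,R_0)$, and $\mathcal W=\Omega\times\{0\}$.*

**Remark 2.** The operator is monotone and weakly sequentially continuous, with $\lambda L\le\eta$. For small $\eta$, Assumption 1 holds, and so do the assumptions of [7] on the operator, the feasible set and the solution set. The assumptions of [7] on $f$ do not hold, so there is no conflict with the statements there.

**Proof of Theorem 2.**

**Step 1: Constants and operator.** Take $(\gamma_j)$ from Lemma 3. Let $U$ be the set of points of $\mathbb R^d$ within distance $1$ of this sequence, and put

$$D=\sup_{\theta\in U}\sum_{l=1}^d\Delta_\phi(\bar y_l,\psi(\theta_l)),\qquad\mu=\psi(-2).$$

Define $\Theta>\Theta_0>0$ by

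$$\Phi(\Theta_0)=D+3+2\Phi(0),\qquad\Phi(\Theta)=\Phi(\Theta_0)+D+2.$$

Choose $R_0\in J^\circ$ larger than $\psi(\Theta+1)$ and than all coordinates of points of $\psi(U)$.

Put $\tau=(r-1)/(2r)$ and $\nu=2/\tau>4$. Then $(1-\tau)r=(r+1)/2>1$. Fix an integer $N$ with

$$N\ge24\nu+2,\qquad(N-1-\nu)(r-1)\ge2\nu+8.$$

In particular, $(N-1-\nu)(1-\tau)r\ge N+3$. Set

$$t_j=j^N,\qquad I_j=\{n\in\mathbb N:t_j\le n<t_{j+1}\},\qquad\beta_j=j^{-\nu},\qquad c_j=j^{-N-1}.$$

The lengths $|I_j|\asymp j^{N-1}$ increase with $j$.

An integer $j_0$ will be taken sufficiently large. Below, $M$ denotes constants that depend only on the data fixed so far, and **not on $j_0$**. The indices $i,j,k$ are at least $j_0$, and time starts at $n_0=t_{j_0}$. We write points of $\ell^2$ as $x=(y,p)$, with $y\in\mathbb R^d$ and $p=(p_k)_{k\ge j_0}$.

Let $w=(w_k)$, where $w_k$ lies in the closed ball $B_k\subset\mathbb R^d$ of radius $k^{-N+4/5}$ about $0$. Define $u=F_wx$ by

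$$u_y=-\sum_kp_kw_k,\qquad u_k=c_k+\langle w_k,y-\bar y\rangle-\beta_k\sum_{i<k}p_i+\sum_{i>k}\beta_ip_i.\tag{6}$$

Then $F_wx=K(x-z)+c$, with $K$ skew-symmetric and $c=(0,(c_k))$. The sum in (i) is at most $M\sum_kk\beta_k$, which is at most $\eta$ for large $j_0$. We will take $A=\lambda^{-1}F_w$ for a suitable $w$.

**Step 2: The intended position of the iterates.** For $n\in I_j$, put

$$\delta_{n,k}=\beta_{\max(j,k)}\operatorname{dist}\big(n,[t_k,t_{k+1}]\big),\qquad\bar p_{n,k}=\psi\big(\Theta+1-\tfrac\mu2\delta_{n,k}\big),$$

and

$$Q_n=\big\{(y,p):|y-\psi(\gamma_j)|\le j^{-1/8},\ \ 0\le p_k\le\bar p_{n,k}\text{ for all }k,\ \ p_j\ge\mu\big\}.$$

This set is the product of a ball and of nonempty compact intervals. Let $\operatorname{clip}_n$ project onto each of these factors.

By Lemma 1, $\bar p_{n,k}\le M(1+\delta_{n,k})^{-r}$. If $n\in I_j$ and $|k-j|\ge2$, then $\delta_{n,k}\ge M^{-1}\max(j,k)^{N-1-\nu}$. The choice of $N$ therefore gives

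$$\bar p_{n,k}+\bar p_{n,k}^{\,1-\tau}\le M\max(j,k)^{-N-3}\qquad(|k-j|\ge2),\tag{7}$$

$$\sum_{|k-j|\ge2}\bar p_{n,k}\le Mj^{-N-2},\qquad\sum_{|k-j|\ge2}\Phi\big(\Theta-\tfrac\mu2\delta_{n,k}\big)\le Mj^{-3}.\tag{8}$$

For $|k-j|=1$ we use $\sum_{s\ge0}(1+\beta s)^{-(r+1)/2}\le M/\beta$ for $0<\beta\le1$. Together with (7), this yields

$$\sum_{n\in I_j}\sum_{k\ne j}\bar p_{n,k}\le Mj^\nu,\qquad\sum_{n\notin I_k}\big(\bar p_{n,k}+\bar p_{n,k}^{\,1-\tau}\big)\le Mk^\nu.\tag{9}$$

Consequently,

$$\sum_n\sum_kc_k\bar p_{n,k}\le M\sum_kc_k(k^{N-1}+k^\nu)\le M/j_0.\tag{10}$$

If $n\in I_j$, $x\in Q_n$ and $u=F_wx$, then (6) and (8) give

$$|u_y|\le Mj^{-N+4/5},\qquad|u_k|\le M\beta_k\le1\quad\text{for all }k,\tag{11}$$

$$|u_j|\le Mj^{-N+4/5}+\beta_j\sum_{k\ne j}\bar p_{n,k}.\tag{12}$$

Finally, suppose $(y_m,p_m)\in Q_m$ for all $m$. Then

$$\Big|\sum_{m=n'}^{n-1}(y_m-\bar y)\Big|\le Mj^{N-1/8}\qquad(n_0\le n'\le n,\ n\in I_j).\tag{13}$$

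Indeed, replacing $y_m$ by $\psi(\gamma_i)$ on each $I_i$ changes the sum by at most $Mj^{N-1/8}$. The incomplete intervals contribute at most $Mj^{N-1}$. By Abel summation and Lemma 3(b), the complete ones contribute at most $M|I_j|j^{7/8}$.

**Step 3: A fixed point.** Give

$$\mathcal K=\prod_{n\ge n_0}Q_n\times\prod_kB_k$$

the topology of coordinatewise convergence. This set is compact and convex. For $(v,w)\in\mathcal K$, write $v_n=(y_n,p_n)$, and put $u_n=F_wv_n$ and $u_{n_0-1}=0$.

For each $k$, define $(\theta_{n,k})_{n\ge n_0}$ by solving $\theta_{n+1,k}=\theta_{n,k}-u_{n,k}$ forwards and backwards from

$$\theta_{n_0,j_0}=\Theta_0,\qquad\theta_{t_k,k}=0\quad(k>j_0).$$

For $n\in I_j$, put $\theta_{n,y}=\gamma_j-\sum_{m=t_j}^{n-1}u_{m,y}$. Now define

$$\xi_n=\theta_n-u_{n-1},\qquad v_n'=\operatorname{clip}_n\psi(\xi_n),\tag{14}$$

$$w_j'=\frac{\gamma_{j+1}-\gamma_j-\sum_{m\in I_j}\sum_{k\ne j}p_{m,k}w_k}{\sum_{m\in I_j}p_{m,j}}.$$

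The denominator is at least $\mu|I_j|$. By (8) and (9), the double sum has norm at most $Mj^{\nu-N+4/5}+Mj^{-3}$. Lemma 3(a) then gives $|w_j'|\le Mj^{-N+3/4}$, so $w_j'\in B_j$ for large $j_0$.

All series involved converge uniformly on $\mathcal K$. Thus $(v,w)\mapsto(v',w')$ is a continuous self-map of $\mathcal K$. From now on, $(v,w)$ is a fixed point given by Lemma 2(iii).

The equation $w'=w$ says that

$$\gamma_{j+1}-\gamma_j=\sum_{m\in I_j}\sum_kp_{m,k}w_k=-\sum_{m\in I_j}u_{m,y}.\tag{15}$$

Hence $\theta_{n+1}=\theta_n-u_n$ in every coordinate and at every time. Also, by (11),

$$|\theta_{n,y}-\gamma_j|+|\xi_{n,y}-\gamma_j|\le Mj^{-1/5}\qquad(n\in I_j).\tag{16}$$

So $\theta_{n,y}$ and $\xi_{n,y}$ lie in $U$, and their images under $\psi$ are within $j^{-1/8}$ of $\psi(\gamma_j)$. Clipping is therefore inactive in the first $d$ coordinates. Steps 4 and 5 show that it is inactive in the others.

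**Step 4: Drift of the remaining coordinates.** We claim that, for $n\in I_j$,

$$\theta_{n,k}\le-\tfrac\mu2\delta_{n,k}\qquad(k>j),\tag{17}$$

$$\theta_{n,k}\le\theta_{t_{k+1},k}-\tfrac\mu2\delta_{n,k}\qquad(k<j),\tag{18}$$

$$\theta_{n,j}\ge-1\qquad\text{if }n-t_j\le j^{\nu+1}.\tag{19}$$

For (17), let $m\in I_i$ with $i<k$. Since $p_{m,i}\ge\mu$, (6) and (8) give

$$u_{m,k}\le Mk^{-N+4/5}-\mu\beta_k+M\beta_ki^{-N-2}\le-\tfrac\mu2\beta_k.$$

Sum this over $n\le m<t_k$ and use $\theta_{t_k,k}=0$.

For (18), let $m\in I_i$ with $k<i\le j$. In the same way,

$$u_{m,k}-c_k-\langle w_k,y_m-\bar y\rangle\ge\mu\beta_i-Mi^{-N-2}\ge\tfrac34\mu\beta_j.\tag{20}$$

If $j\le k^{24}$, then

$$|\langle w_k,y_m-\bar y\rangle|\le Mk^{-1-24\nu}\le\tfrac14\mu\beta_j.$$

If $j>k^{24}$, then $n-t_{k+1}\ge j^N/2$ and $j^{-1/8}\le k^{-3}$. By (13),

$$\Big|\sum_{m=t_{k+1}}^{n-1}\langle w_k,y_m-\bar y\rangle\Big|\le Mk^{-N-11/5}j^N\le c_k(n-t_{k+1}).$$

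In either case, summing (20) over $t_{k+1}\le m<n$ gives (18).

For (19), let $t_j\le m\le t_j+j^{\nu+1}$. Then $t_{j+1}-m\ge|I_j|/2$, so the bound (7) also holds for $\bar p_{m,j+1}$. Hence $u_{m,j}\le Mj^{-N+4/5}$. Since $\theta_{t_j,j}\ge0$, summation gives (19).

**Step 5: The energy is almost conserved.** Put

$$E_n=\Delta_f(z,\psi(\theta_n)),\qquad E_n^p=\sum_k\Phi(\theta_{n,k}).$$

By Lemma 1 and (16), $E_n^p\le E_n\le E_n^p+D$. By (17), $\Phi(\theta_{n_0,k})\le Mk^{-4}$ for $k>j_0$. Therefore

$$\Phi(\Theta_0)\le E_{n_0}\le\Phi(\Theta_0)+D+1.$$

We prove by induction that $|E_n-E_{n_0}|\le1$ for all $n$. Suppose this holds up to time $n$. For $n_0\le m\le n$ we then have

$$2\Phi(0)+2\le E_m^p\le\Phi(\Theta).\tag{21}$$

The upper bound gives $\theta_{m,k}\le\Theta$ for all $k$. Combining this with (17) and (18), we obtain

$$\theta_{m,k}\le\Theta-\tfrac\mu2\delta_{m,k}\qquad\text{for all }k\text{ and all }m\le n.\tag{22}$$

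Next, $\theta_{m,j}\ge-1$ whenever $m\in I_j$ and $m\le n$. If $m-t_j\le j^{\nu+1}$, this is (19). Otherwise, we bound the other terms of $E_m^p$:

- the term $k=j-1$, if present, is at most $\Phi(\Theta-\mu j/2)\le1$, by (22);
- the term $k=j+1$ is at most $\Phi(0)$, by (17);
- the terms with $|k-j|\ge2$ total at most $1$, by (8) and (22).

The lower bound in (21) now gives $\Phi(\theta_{m,j})\ge\Phi(0)$, so $\theta_{m,j}\ge0$.

Since $|\xi_{m,k}-\theta_{m,k}|\le1$ and $\mu=\psi(-2)$, we conclude that

$$\psi(\theta_m)\in Q_m,\qquad v_m=\psi(\xi_m)\qquad(m\le n).\tag{23}$$

It remains to estimate the change in energy. Let $l$ run over all coordinates, and set

$$e_{m,l}=\int_{\theta_{m,l}}^{\theta_{m+1,l}}\big(\psi(s)-\psi(\xi_{m,l})\big)\,ds.$$

Lemma 1, (23) and the skew-symmetry of $K$ give, for $m\le n$,

$$E_{m+1}-E_m=-\langle u_m,v_m-z\rangle+\sum_le_{m,l}=-\sum_kc_kp_{m,k}+\sum_le_{m,l}.\tag{24}$$

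For the coordinate $p_k$, both $s$ and $\xi_{m,k}$ lie within $M\beta_k\le1$ of $\theta_{m,k}$. By (22) and the Lipschitz property of $\psi$,

$$|e_{m,k}|\le|u_{m,k}|\min\{M\beta_k,\bar p_{m,k}\}.$$

We sum the errors over times $m\le n$ in three groups.

- For $m\notin I_k$, we have $|e_{m,k}|\le M\beta_k^{1+\tau}\bar p_{m,k}^{\,1-\tau}$. By (9), these terms total at most $M\beta_k^\tau=Mk^{-2}$.
- By (9) and (12), $\sum_{m\in I_k}|u_{m,k}|\le M$. So the terms $|e_{m,k}|$ with $m\in I_k$ total at most $M\beta_k$.
- By (11), the first $d$ coordinates contribute at most $M|I_j|j^{-2N+8/5}\le Mj^{-2}$ during $I_j$.

With (10) and (24), this gives

$$|E_{n+1}-E_{n_0}|\le M/j_0\le1.$$

The constant $M$ does not depend on $n$, so the induction is complete. Thus (23) holds at all times.

**Step 6: The iterates and their limit set.** Put $a_n=\psi(\theta_n)$, $b_n=v_n$ and $A=\lambda^{-1}F_w$. By (14), (15) and (23), these sequences satisfy (4), with $a_{n_0}=b_{n_0}$. Their coordinates lie in $(0,R_0)$, so they are the iterates of Algorithm 1 after shifting time by $n_0$. Since $E_{n_0}<\infty$, we also have $\Delta_f(0,a_{n_0})<\infty$.

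Both $a_n$ and $b_n$ lie in $Q_n$. By (7) and (8), they are bounded in $\ell^2$, and each fixed coordinate $p_k$ tends to zero. Their first $d$ coordinates are within $j^{-1/8}$ of $\psi(\gamma_j)$ for $n\in I_j$. Lemma 3(c) gives $\mathcal W=\Omega\times\{0\}$.

**Step 7: Uniqueness of the solution.** Since $F_wz=c$, the point $z$ solves (1). Let $x^*=(y^*,p^*)$ be any solution. Then

$$0\le\langle F_wx^*,z-x^*\rangle=-\sum_kc_kp_k^*,$$

so $p^*=0$. Put $h=y^*-\bar y$. Testing (1) in the direction of the coordinate $p_k$ gives $c_k+\langle w_k,h\rangle\ge0$. By (15),

$$\langle h,\gamma_{j+1}-\gamma_j\rangle\ge-\sum_{m\in I_j}\sum_kc_kp_{m,k}.$$

By (10), the negative parts of these increments are summable. Since $(\gamma_j)$ is bounded, so are the positive parts. Lemma 3(d) forces $h=0$, and hence $x^*=z$. ∎

**Corollary 1.** *Let $\phi$ be a kernel.*

*(i) Suppose $\phi$ is steep, $\Omega\subset(J^\circ)^d$ and $\bar y\in\mathbb R^d$. There is a run of Algorithm 1 satisfying Assumption 1, with solution $(\bar y,0)$ and $\mathcal W=\Omega\times\{0\}$, if and only if $\Omega$ is compact and connected and $\bar y\in\operatorname{conv}\Omega$.*

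*(ii) Algorithm 1 converges weakly whenever Assumption 1 holds with $R\in J^\circ$ if and only if $\phi$ is not steep.*

**Proof.** Combine Theorem 1 with Theorem 2, taking $R=R_0$ and $\eta<(\sqrt2-1)\sigma$. For the failure in (ii), take $\Omega$ to be a circle with center $\bar y$. ∎

### 3.3. Self-Adaptive Stepsize and Related Methods

The self-adaptive method of [7] shortens the step according to observed values of $A$. With a parameter $\alpha>0$, its rule takes the form

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\alpha\|b_n-b_{n-1}\|}{\|Ab_n-Ab_{n-1}\|}\Big\},\tag{25}$$

with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes. Neither this rule nor a more accurate step prevents the behavior in Theorem 2.

**Theorem 3.** *Theorem 2 holds for each of the following methods, with an operator and a starting point that may depend on the method:*

*(i) Algorithm 1 with the stepsizes (25) and $\lambda_0=\lambda$;*

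*(ii) the extragradient method $b_n=P(a_n,\lambda Aa_n)$, $a_{n+1}=P(a_n,\lambda Ab_n)$;*

*(iii) the proximal point method $a_{n+1}=P(a_n,\lambda Aa_{n+1})$.*

*In (ii) and (iii), only $a_0$ is prescribed.*

**Proof.** For (i), take $\eta\le\alpha$. The quotient in (25) is then at least $\lambda$, so the stepsize never changes.

For (ii) and (iii), replace $u_{n-1}$ in (14) by $F_w\operatorname{clip}_n\psi(\theta_n)$ and by $u_n$, respectively. Steps 3–5 use only that this vector depends continuously on $(v,w)$ and satisfies (11). Hence (23) still holds, and no clipping is active.

In case (ii) we obtain $\xi_n=\theta_n-F_wa_n$. In case (iii) we obtain $\xi_n=\theta_{n+1}$, so $v_n=a_{n+1}$. These are the required recursions. The implicit step in (iii) has at most one solution, because $A$ is monotone and $\phi'$ is strictly increasing. The conclusions of Steps 6 and 7 follow as before. ∎

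## 4. Examples and an Application

**Example 2.** For the Shannon entropy, (4) is the multiplicative iteration

$$a_{n+1,i}=a_{n,i}e^{-\lambda(Ab_n)_i},\qquad b_{n+1,i}=a_{n+1,i}e^{-\lambda(Ab_n)_i}.$$

Let $\Omega$ be the circle of radius $1/2$ about $(1,1)$. Theorem 2 gives a problem whose only solution is $(1,1,0,0,\dots)$, while the first two coordinates of the iterates accumulate exactly on that circle. No subsequence converges weakly to the solution. One may take $r=3$, $\nu=6$ and $N=146$, so the time scales are too long for a numerical test.

**Example 3.** For $\varepsilon>0$, the shifted entropy $(s+\varepsilon)\log(s+\varepsilon)-\varepsilon\log\varepsilon$ is not steep. By Theorem 1(ii), an arbitrarily small shift restores weak convergence of Algorithm 1 under Assumption 1.

We turn to games. A symmetric zero-sum game on a countable set $\mathcal S$ is a bounded loss function $G(S,T)=-G(T,S)$, extended bilinearly to probability distributions. Put

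$$\operatorname{gap}(\pi)=-\inf_{S\in\mathcal S}G(S,\pi)\ge0.$$

This is half the duality gap of the pair $(\pi,\pi)$, and it vanishes exactly at equilibria. If both players run OMWU from $\hat\pi_0=\pi_0$, their strategies follow

$$\pi_{n+1}(S)\propto\pi_n(S)e^{-\lambda G(S,\hat\pi_n)},\qquad\hat\pi_{n+1}(S)\propto\pi_{n+1}(S)e^{-\lambda G(S,\hat\pi_n)}.\tag{26}$$

For finite $\mathcal S$ and small $\lambda$, these sequences converge to an equilibrium [10].

**Theorem 4.** *For every $\lambda>0$ there are a countable set $\mathcal S$, a symmetric zero-sum game $G:\mathcal S^2\to[-1,1]$ with an equilibrium supported on four actions, and a fully supported distribution $\pi_0$, such that the iterates (26) satisfy*

$$\inf_{n\ge0}\min\{\operatorname{gap}(\pi_n),\operatorname{gap}(\hat\pi_n)\}>0.$$

**Proof.** Apply Theorem 2 to the Fermi–Dirac entropy, with $R=1$, $\eta=\lambda/2$, $\bar y=(1/2,1/2)$, and $\Omega$ the circle of radius $1/4$ about $\bar y$. Write the operator as $Ax=Bx+q$. Then $B$ is skew-symmetric, $\sum_{i,l}|B_{il}|\le1/2$ and $\|q\|_1\le1/2$.

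Let $\mathcal S$ consist of the finite subsets of $\mathbb N$, and put

$$G(S,T)=\langle\mathbf 1_S,B\mathbf 1_T\rangle+\langle q,\mathbf 1_S-\mathbf 1_T\rangle.$$

This is a symmetric zero-sum game with $|G|\le1$. If $\pi$ has marginals $x_i=\pi\{S:i\in S\}$, then

$$G(S,\pi)=\langle\mathbf 1_S,Ax\rangle-\langle q,x\rangle.\tag{27}$$

We use the familiar fact that multiplicative weights with linear losses on a cube preserves product distributions; see, e.g., [20]. Let

$$\pi_0(S)\propto\exp\sum_{i\in S}\phi'(a_{0,i}).$$

The normalizing constant is $\exp\Delta_f(0,a_0)<\infty$, and $\pi_0$ is the product distribution with marginals $a_0$. By (4), (26) and (27), $\pi_n$ and $\hat\pi_n$ are the product distributions with marginals $a_n$ and $b_n$.

For marginals $x\in C_1$, (27) shows that the gap equals

$$g(x)=\langle q,x\rangle+\sum_i\max\{0,-(Ax)_i\}=\sup_{x'\in C_1}\langle Ax,x-x'\rangle.$$

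Thus $g$ vanishes on $C_1$ only at $z$. The product distribution with marginals $z$ is an equilibrium supported on the four subsets of $\{1,2\}$.

The entries of $B$ and $q$ are absolutely summable, so $g$ is continuous under coordinatewise convergence. The set $\{a_n,b_n:n\ge0\}\cup(\Omega\times\{0\})$ is compact in that topology. It does not contain $z$, because all coordinates of the iterates are positive and $\bar y\notin\Omega$. Hence $g$ has a positive minimum on this set. ∎

**Remark 3.** Partition $[0,1)$ into intervals of lengths $\pi_0(S)$, and let every point of an interval act as the corresponding $S$. This gives a bounded measurable game on the unit square with the same behavior from the uniform start. It has an equilibrium with bounded density.

## 5. Conclusions

For separable kernels satisfying (K1) and (K2), we determined when the Bregman–Popov method on boxes in $\ell^2$ converges weakly for all monotone Lipschitz problems with a unique, finitely supported solution. The deciding property is whether $\phi'(0+)$ is finite. For steep kernels, including the Shannon entropy, the only restrictions on a limit set in finitely many interior coordinates are compactness, connectedness and containment of the solution in its convex hull. One consequence is that last-iterate convergence of OMWU does not extend from finite to countable zero-sum games.

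Our starting points are chosen together with the operators, so the behavior from a typical start remains open. The results also leave open the Burg entropy, kernels violating (K2), and the classification of limit sets with infinite support.
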